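# A Short Convergence Proof for Adaptive Federated Optimization with Local Gossip

Claude

*Autonomous unpublished manuscript*

## Abstract

HA-Fed, proposed by Wang, Fang and Chen, combines a server-side AMSGrad update with gossip averaging inside clusters of clients. Its main guarantee is a nonconvex convergence bound under partial participation, which yields the rate $\mathcal O(1/\sqrt{T\tau M})$ for $T$ rounds, $\tau$ local steps and $M$ sampled clients. The original proof uses ten supporting lemmas, an auxiliary sequence of iterates and the diagonalization of a coupled error recursion. We give a self-contained proof from two elementary lemmas, one for the server and one for a single round of local training. One argument covers full and partial participation. Our bound has explicit constants and implies the original bounds term by term, once some misprints in their statements are corrected. It also gives the same rate for every fixed spectral gap when $\tau$ is large enough, with no restriction on the number of clusters.

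## 1 Introduction

In federated learning [2], clients train a shared model on their own data and occasionally report to a server. Adaptive methods [3, 4] treat the averaged client displacement as a pseudo-gradient and pass it to an optimizer such as AMSGrad [5]. When the data are heterogeneous and only $M$ clients report, the rate proved in [4] is $\mathcal O(\sqrt{\tau}/\sqrt{TM})$, which deteriorates with the number $\tau$ of local steps. Wang, Fang and Chen [1] call this the *dilemma of local steps*. Their method, HA-Fed, adds gossip within clusters and reaches $\mathcal O(1/\sqrt{T\tau M})$ when the clusters are well connected.

The analysis in [1] is long, for three reasons. (1) Momentum is handled through auxiliary iterates, which produce four terms to estimate. (2) The errors within and between clusters obey a coupled recursion, which is diagonalized and then studied separately for dense and sparse graphs. (3) Client sampling is expanded jointly with the last gradient and gossip step. This raises a question:

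*Can the full guarantee for HA-Fed be proved without auxiliary iterates, coupled recursions or case distinctions?*

We show that it can. The main step is to compare every local gradient with its value at the model that the server broadcast. The local dynamics become an explicit linear expression plus a Lipschitz remainder, and one scalar inequality controls that remainder. The same expression gives the variance due to client sampling.

Our contributions are as follows:

1. We prove the main theorem of [1] (Theorem 5.8 there) and its full participation counterpart from two short lemmas. No result of [1] or [4] is used.
2. We keep the original assumptions, allow all $\beta_1,\beta_2\in[0,1)$, and obtain a smaller bound on a larger range of learning rates. The printed statements of [1] omit some factors that appear in their derivations, and are false if read with absolute constants. Appendix D gives counterexamples and recovers the corrected statements.
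3. We show that the rate $\mathcal O(1/\sqrt{T\tau M})$ holds whenever $\tau\ge\rho^2/(1-\rho)^2$, where $\rho$ is the contraction factor of gossip.

**Notation:** Squares, roots, quotients, absolute values, maxima and inequalities of vectors are taken coordinate-wise. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix. The all-ones vector is $\mathbf 1$, and $\mathbb E_t$ is expectation given everything before round $t$.

## 2 Related Work

**Adaptive federated optimization:** Server-side adaptivity was studied by Reddi et al. [3], and with momentum by Wang, Lin and Chen [4], whose server analysis is followed in [1]. Like these works and [6], we replace the current preconditioner by one known before the round. Wang and Chen [7] later studied a gossip method with client re-sampling, which we do not treat. We know of no proof of the HA-Fed theorems other than the one in [1].

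**Analyses of momentum:** Alacaoglu et al. [8, Theorem 4] showed that nonconvex AMSGrad can be analyzed without auxiliary iterates, by expressing the gradient through consecutive momentum vectors. The resulting summation-by-parts identity is also stated in [9, Lemma G.4]. Our server lemma applies this idea to an arbitrary bounded sequence of pseudo-gradients.

**Gossip and local updates:** HL-SGD [10] combines clustered gossip with plain averaging at the server. Expanding iterates in powers of the mixing matrix is standard in decentralized optimization [11, 12], and absorbing a drift term into its own bound is standard for local SGD [13]. The link between sampling variance and consensus error appears in [1] and, for strongly convex losses, in FedDec [14]. These tools are not new. Our contribution is to arrange them around a single expansion that replaces all the consensus and model-difference lemmas of [1].

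## 3 Preliminaries on HA-Fed

There are $N=Kn$ clients in $K$ disjoint clusters $\mathcal V_1,\dots,\mathcal V_K$ of size $n$. The objective on $\mathbb R^d$ is

$$f=\frac1N\sum_{i=1}^N f_i=\frac1K\sum_{k=1}^K\bar f_k,\qquad \bar f_k=\frac1n\sum_{i\in\mathcal V_k}f_i .$$

We write $f_0=f(\mathbf x_1)$ and $f_*=\inf f>-\infty$.

In round $t$, every client starts from $\mathbf x^i_{t,0}=\mathbf x_t$. For $s=0,\dots,\tau-1$, client $i\in\mathcal V_k$ draws a stochastic gradient $\mathbf g^i_{t,s}$ of $f_i$ at $\mathbf x^i_{t,s}$ and updates

$$\mathbf x^i_{t,s+1}=\sum_{j\in\mathcal V_k}(W_k)_{ij}\big(\mathbf x^j_{t,s}-\eta_l\mathbf g^j_{t,s}\big).\tag{3.1}$$

The server draws a uniform $m$-element subset $\mathcal S_t^k$ of each cluster, independently of one another and of all other draws. With $M=Km$, it forms

$$\Delta_t=\frac1M\sum_{k=1}^K\sum_{i\in\mathcal S^k_t}(\mathbf x^i_{t,\tau}-\mathbf x_t).$$

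Full participation is the case $m=n$. Starting from $\mathbf m_0=\mathbf v_0=\widehat{\mathbf v}_0=0$, the server updates

$$\begin{aligned}
\mathbf m_t&=\beta_1\mathbf m_{t-1}+(1-\beta_1)\Delta_t, &\mathbf v_t&=\beta_2\mathbf v_{t-1}+(1-\beta_2)\Delta_t^2,\\
\widehat{\mathbf v}_t&=\max\{\widehat{\mathbf v}_{t-1},\mathbf v_t\}, &\mathbf x_{t+1}&=\mathbf x_t+\eta\,\mathbf m_t/\mathbf b_t .
\end{aligned}\tag{3.2}$$

Here $\mathbf b_t=\sqrt{\widehat{\mathbf v}_t+\epsilon}$ with $\epsilon>0$, which is the preconditioner analyzed in [1]. Our proofs apply unchanged to $\mathbf b_t=\sqrt{\widehat{\mathbf v}_t}+\sqrt\epsilon$, so they also cover a stabilizer placed outside the root.

## 4 Proposed Approach

We study the server and the clients separately. They interact only through the normalized pseudo-gradient

$$\mathbf u_t=-\frac{\Delta_t}{\eta_l\tau}.$$

On the server side, Lemma C.1 is a deterministic inequality. It bounds the accumulated inner products of $\nabla f(\mathbf x_t)$ with $\mathbf u_t$ in terms of the accumulated squared norms of $\mathbf u_t$. It does not depend on how $\mathbf u_t$ was produced.

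On the client side, Lemma C.2 writes $\mathbf u_t=\nabla f(\mathbf x_t)+\mathbf e_t+\mathbf z_t$, where $\mathbf e_t$ is a small drift and $\mathbf z_t$ is centered noise. It concerns one round and involves neither momentum nor adaptivity.

Completing a square then combines the two lemmas into the theorem.

## 5 Convergence Analysis

We work under the five assumptions of [1].

**Assumption 5.1** (Smoothness). For all $i,\mathbf x,\mathbf y$, $|f_i(\mathbf x)-f_i(\mathbf y)-\langle\nabla f_i(\mathbf y),\mathbf x-\mathbf y\rangle|\le\frac L2\|\mathbf x-\mathbf y\|^2$.

**Assumption 5.2** (Bounded Gradient). Every stochastic gradient has norm at most $G$.

**Assumption 5.3** (Bounded Stochastic Variance). Given the past, the vectors $\mathbf g^i_{t,s}-\nabla f_i(\mathbf x^i_{t,s})$ are independent across clients, have mean zero, and have expected squared norm at most $\sigma^2$.

As in [1], we use the standard equivalence of Assumption 5.1 with $L$-Lipschitz continuity of $\nabla f_i$. Unbiasedness and independence are used throughout the proofs of [1], and we have made them explicit.

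**Assumption 5.4** (Bounded Inter-Client Variances). There are $\alpha\ge1$ and $\sigma_g,\sigma_1,\dots,\sigma_K\ge0$ such that, for all $\mathbf x$ and $k$,

$$\frac1n\sum_{i\in\mathcal V_k}\|\nabla f_i(\mathbf x)-\nabla\bar f_k(\mathbf x)\|^2\le\sigma_k^2,\qquad \frac1K\sum_{k=1}^K\|\nabla\bar f_k(\mathbf x)\|^2\le\alpha^2\|\nabla f(\mathbf x)\|^2+\sigma_g^2 .$$

**Assumption 5.5** (Gossip Weighting Matrix). Each $W_k$ is nonnegative and doubly stochastic, and $\|W_k-\frac1n\mathbf 1\mathbf 1^\top\|_2\le\rho<1$.

Our $\rho$ is the $\rho_{\max}$ of [1]. We also take from there the constants

$$C_\beta=\frac{\beta_1}{1-\beta_1},\qquad C_{\beta,\eta}=(C_\beta^2+3)\eta L+2\sqrt{1-\beta_2}\,G,\qquad C_0=(\beta_2\eta_l^2\tau^2G^2+\epsilon)^{1/2},$$

$$D=\min\Big\{\tau,\frac1{1-\rho}\Big\},\qquad \bar\sigma_L^2=\frac1K\sum_{k=1}^K\sigma_k^2 .$$

The graphs and the sampling enter our bounds only through

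$$\Gamma=\rho^2D^2\bar\sigma_L^2+\rho^2D\sigma^2,\qquad q=\frac{n-m}{m(n-1)}\le\frac1m ,$$

with $q=0$ when $m=n$. Both theorems use the learning rate condition

$$\eta_l\le\min\Big\{\frac{\sqrt\epsilon}{2\tau C_{\beta,\eta}},\ \frac{\epsilon^{1/4}}{9\alpha L\tau\sqrt{C_0}}\Big\}.\tag{5.1}$$

### 5.1 Convergence under Full Participation

**Theorem 5.6** (Full participation). Let $m=n$. Under Assumptions 5.1–5.5 and Eq. 5.1,

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\mathbf x_t)\|^2\le4C_0\Big\{\frac{f_0-f_*}{\eta\eta_l\tau T}+\frac{\Psi'}T+\Phi_1'+\Phi_2'\Big\},$$

where

$$\Psi'=\frac{C_\beta G^2d}{\sqrt\epsilon},\qquad \Phi_1'=\frac{6L^2\eta_l^2}{\sqrt\epsilon}\Big(\tau^2\sigma_g^2+\frac{\tau\sigma^2}n+\Gamma\Big),\qquad \Phi_2'=\frac{C_{\beta,\eta}\eta_l\sigma^2}{\epsilon N}.$$

**Remark 5.7.** The term $\Psi'$ comes from momentum, $\Phi_1'$ from local drift, and $\Phi_2'$ from gradient noise. Primes distinguish them from the corresponding terms of [1]. A bound on the average over $t$ also bounds the minimum over $t$, which is the quantity considered there.

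### 5.2 Convergence under Partial Participation

**Theorem 5.8** (Partial participation). Let $1\le m\le n$. Under Assumptions 5.1–5.5 and Eq. 5.1,

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\mathbf x_t)\|^2\le4C_0\Big\{\frac{f_0-f_*}{\eta\eta_l\tau T}+\frac{\Psi'}T+\Phi_1'+\Phi_2'+\Phi_3'\Big\},\tag{5.2}$$

where $\Psi',\Phi_1',\Phi_2'$ are as in Theorem 5.6 and

$$\Phi_3'=\frac{2C_{\beta,\eta}\,\eta_l\,q\,\Gamma}{\epsilon K\tau}.$$

**Remark 5.9.** Theorem 5.8 implies [1, Theorem 5.8], as we check in Appendix D. The term $\Phi_4$ and the third learning rate restriction of that theorem are not needed. Our sampling term gains a factor $D/(K\tau)$ and does not involve $\sigma_g$.

**Corollary 5.10.** Under Assumptions 5.1–5.5, let $T\ge\tau M$, $\eta=c_1\sqrt{\tau M}$ and $\eta_l=c_2/(\tau\sqrt T)$. Here $c_1>0$ is arbitrary, and $c_2>0$ is small enough in terms of $c_1,L,G,\alpha,\beta_1,\epsilon$. Then

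$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\mathbf x_t)\|^2=\mathcal O\Big(\frac{1+mq\,\rho^2D^2/\tau}{\sqrt{T\tau M}}\Big),$$

with a hidden constant independent of $T,\tau,K,n,m,\rho$. In particular, the rate is $\mathcal O(1/\sqrt{T\tau M})$ if $m=n$ or $\tau\ge\rho^2/(1-\rho)^2$. The same holds for any $c_2>0$ once $T/(\tau M)$ exceeds a constant.

**Remark 5.11.** Corollary 5.11 of [1] assumes $\rho\le1/(2\sqrt{n-m})$ and $K<n$. For $m<n$ this forces $\rho\le\frac12$, so our condition holds for every $\tau$. Sparse graphs are now covered as well. The experiments of [1] use rings with $n=8$, $m=2$, $\rho=0.805$ and $\tau=48$. The original condition would require $\rho<0.205$, whereas ours holds for all $\tau\ge18$.

## 6 Conclusions

The convergence of HA-Fed follows from a summation by parts at the server and one expansion of the local iterates around the broadcast model. The expansion also explains why gossip helps. Apart from a remainder that is absorbed into the drift term, the mean squared disagreement within clusters is of order $\eta_l^2\Gamma$, and $\Gamma$ stops growing once $\tau\ge1/(1-\rho)$. Further local steps then lengthen the useful displacement without increasing the leading term in the sampling error bound.

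## References

[1] Y. Wang, P. Fang and J. Chen. Accelerating adaptive federated optimization with local gossip communications. NeurIPS Workshop on Federated Learning, 2022.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] S. Reddi et al. Adaptive federated optimization. ICLR, 2021.

[4] Y. Wang, L. Lin and J. Chen. Communication-efficient adaptive federated learning. ICML, 2022. arXiv:2205.02719.

[5] S. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

[6] M. Zaheer, S. Reddi, D. Sachan, S. Kale and S. Kumar. Adaptive methods for nonconvex optimization. NeurIPS, 2018.

[7] Y. Wang and J. Chen. On the data heterogeneity in adaptive federated learning. TMLR, 2024.

[8] A. Alacaoglu, Y. Malitsky, P. Mertikopoulos and V. Cevher. A new regret analysis for Adam-type algorithms. ICML, 2020. arXiv:2003.09729.

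[9] Y. Zhang et al. Anon: Tunable adaptivity with convergence guarantees. arXiv:2605.02317, 2026.

[10] Y. Guo, Y. Sun, R. Hu and Y. Gong. Hybrid local SGD for federated learning with heterogeneous communications. ICLR, 2022.

[11] X. Lian et al. Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. NeurIPS, 2017.

[12] J. Wang and G. Joshi. Cooperative SGD: A unified framework for the design and analysis of communication-efficient SGD algorithms. arXiv:1808.07576, 2018.

[13] J. Wang, Q. Liu, H. Liang, G. Joshi and H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. NeurIPS, 2020.

[14] M. Costantini, G. Neglia and T. Spyropoulos. FedDec: Peer-to-peer aided federated learning. arXiv:2306.06715, 2023.

## A Preliminaries

Write

$$\gamma=\eta_l\tau,\qquad \theta=\frac{\gamma C_{\beta,\eta}}{2\sqrt\epsilon},\qquad \nabla_t=\nabla f(\mathbf x_t),\qquad A_t=\operatorname{diag}(1/\mathbf b_t),$$

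and let $\langle\mathbf x,\mathbf y\rangle_t=\langle\mathbf x,A_t\mathbf y\rangle$, with norm $\|\cdot\|_t$. Eq. 5.1 says exactly that

$$\theta\le\frac14,\qquad \alpha^2\gamma^2L^2\le\frac{\sqrt\epsilon}{81C_0}.\tag{A.1}$$

Since $\alpha\ge1$ and $C_0\ge\sqrt\epsilon$, this gives $\gamma L\le\frac19$.

Gossip takes convex combinations, so $\|\mathbf x^i_{t,s}-\mathbf x_t\|\le s\eta_lG$ by induction on $s$. Together with Assumption 5.2 and Eq. 3.2, this gives

$$\|\nabla_t\|\le G,\qquad \|\Delta_t\|\le\gamma G,\qquad\|\mathbf m_t\|\le\gamma G,\qquad \widehat{\mathbf v}_t\le\gamma^2G^2 .\tag{A.2}$$

From $\mathbf v_{t-1}\le\widehat{\mathbf v}_{t-1}$ we get $0\le\widehat{\mathbf v}_t-\widehat{\mathbf v}_{t-1}\le(1-\beta_2)\Delta_t^2$. By subadditivity of the square root,

$$0\le\mathbf b_t-\mathbf b_{t-1}\le\sqrt{1-\beta_2}\,|\Delta_t| .\tag{A.3}$$

Finally, $\theta\le\frac14$ implies $(1-\beta_2)\gamma^2G^2\le\epsilon/16$. Hence $\mathbf b_t^2\le2(\gamma^2G^2+\epsilon)\le\frac{17}8C_0^2$, and

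$$\sqrt\epsilon\le\mathbf b_t\le\tfrac32C_0 .\tag{A.4}$$

## B Proof of Theorems 5.6 and 5.8

*Proof of Theorem 5.8.* Write $\mathbf u_t=\mathbf h_t+\mathbf z_t$ with $\mathbf h_t=\nabla_t+\mathbf e_t$, using the decomposition and the quantity $B_t$ of Lemma C.2. Both $\nabla_t$ and $A_{t-1}$ are determined before round $t$, and $\mathbb E_t\mathbf z_t=0$. Since $\theta\le\frac14$,

$$\begin{aligned}
\mathbb E_t\big[\langle\nabla_t,\mathbf u_t\rangle_{t-1}-\theta\|\mathbf u_t\|_{t-1}^2\big]
&\ge\mathbb E_t\big[\langle\nabla_t,\mathbf h_t\rangle_{t-1}-\tfrac12\|\mathbf h_t\|_{t-1}^2-2\theta\|\mathbf z_t\|_{t-1}^2\big]\\
&=\tfrac12\|\nabla_t\|_{t-1}^2-\mathbb E_t\big[\tfrac12\|\mathbf e_t\|_{t-1}^2+2\theta\|\mathbf z_t\|_{t-1}^2\big]\\
&\ge\frac{\|\nabla_t\|^2}{3C_0}-\frac{3B_t}{2\sqrt\epsilon}-\frac{2\theta}{\sqrt\epsilon}\Big(\frac{\sigma^2}{N\tau}+\frac{2q\Gamma}{K\tau^2}\Big).
\end{aligned}$$

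The last step uses Eq. A.4 and Lemma C.2. The final subtracted term equals $\Phi_2'+\Phi_3'$. By Eq. A.1,

$$\frac{3B_t}{2\sqrt\epsilon}=\frac{6\alpha^2\gamma^2L^2}{\sqrt\epsilon}\|\nabla_t\|^2+\Phi_1'\le\frac{\|\nabla_t\|^2}{12C_0}+\Phi_1'.$$

Taking expectations, summing over $t$ and applying Lemma C.1 gives

$$\frac1{4C_0}\sum_{t=1}^T\mathbb E\|\nabla_t\|^2-T(\Phi_1'+\Phi_2'+\Phi_3')\le\frac{f_0-f_*}{\eta\gamma}+\Psi',$$

which is Eq. 5.2. $\square$

*Proof of Theorem 5.6.* For $m=n$ we have $q=0$, so $\Phi_3'=0$. $\square$

*Proof of Corollary 5.10.* We have $\gamma=c_2/\sqrt T$, $\gamma\eta=c_1c_2\sqrt{\tau M/T}$ and $C_0\le(c_2^2G^2+\epsilon)^{1/2}$. So Eq. A.1 holds if $c_2$ is small or $T/(\tau M)$ is large.

Let $\delta=1/\sqrt{T\tau M}$. The first term in the braces of Eq. 5.2 is $\mathcal O(\delta)$. Since $\Gamma=\mathcal O(\rho^2D^2)$ and $D\le\tau$, both $\Psi'/T$ and $\Phi_1'$ are $\mathcal O(1/T)$, and $1/T\le\delta$. Finally, $C_{\beta,\eta}\eta_l=\mathcal O(M\delta)$. This gives $\Phi_2'=\mathcal O(\delta)$ and $\Phi_3'=\mathcal O(\delta\,mq\rho^2D^2/\tau)$. $\square$

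## C Supporting Lemmas

### C.1 Lemma for the server update

**Lemma C.1.** For every realization of the algorithm,

$$\sum_{t=1}^T\big[\langle\nabla_t,\mathbf u_t\rangle_{t-1}-\theta\|\mathbf u_t\|_{t-1}^2\big]\le\frac{f_0-f_*}{\eta\gamma}+\Psi'.$$

*Proof.* Set $A_{T+1}=0$. The diagonal matrices $A_0,\dots,A_{T+1}$ are nonincreasing and bounded by $\epsilon^{-1/2}I$. Following [8], write $\Delta_t=\mathbf m_t+C_\beta(\mathbf m_t-\mathbf m_{t-1})$ and sum by parts:

$$-\sum_{t=1}^T\langle\nabla_t,\Delta_t\rangle_t=-\sum_{t=1}^T\langle\nabla_t,A_t\mathbf m_t\rangle+C_\beta\sum_{t=1}^T\langle A_{t+1}\nabla_{t+1}-A_t\nabla_t,\mathbf m_t\rangle .$$

Since $\mathbf x_{t+1}-\mathbf x_t=\eta A_t\mathbf m_t$, smoothness and Eq. A.2 give

$$-\langle\nabla_t,A_t\mathbf m_t\rangle\le\frac{f(\mathbf x_t)-f(\mathbf x_{t+1})}\eta+\frac{\eta L}2\|A_t\mathbf m_t\|^2$$

and

$$\begin{aligned}
\langle A_{t+1}\nabla_{t+1}-A_t\nabla_t,\mathbf m_t\rangle&=\langle\nabla_{t+1}-\nabla_t,A_{t+1}\mathbf m_t\rangle-\langle\nabla_t,(A_t-A_{t+1})\mathbf m_t\rangle\\
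&\le\eta L\|A_t\mathbf m_t\|^2+\gamma G^2\operatorname{tr}(A_t-A_{t+1}).
\end{aligned}$$

The function values and the traces telescope. Using $\operatorname{tr}A_1\le d/\sqrt\epsilon$ and $\|A_t\mathbf m_t\|^2\le\|\mathbf m_t\|_t^2/\sqrt\epsilon$, we obtain

$$-\sum_{t=1}^T\langle\nabla_t,\Delta_t\rangle_t\le\frac{f_0-f_*}\eta+\gamma\Psi'+\frac{(1+2C_\beta)\eta L}{2\sqrt\epsilon}\sum_{t=1}^T\|\mathbf m_t\|_t^2 .\tag{C.1}$$

Convexity and $A_t\preceq A_{t-1}$ give $\|\mathbf m_t\|_t^2\le\beta_1\|\mathbf m_{t-1}\|_{t-1}^2+(1-\beta_1)\|\Delta_t\|_{t-1}^2$. Summing over $t$ shows that the last sum in Eq. C.1 is at most $\sum_t\|\Delta_t\|_{t-1}^2$.

To change the weight on the left of Eq. C.1, use Eq. A.3:

$$\big|\langle\nabla_t,\Delta_t\rangle_{t-1}-\langle\nabla_t,\Delta_t\rangle_t\big|\le G\sum_{j=1}^d|\Delta_{t,j}|\frac{b_{t,j}-b_{t-1,j}}{b_{t,j}\,b_{t-1,j}}\le\frac{\sqrt{1-\beta_2}\,G}{\sqrt\epsilon}\|\Delta_t\|_{t-1}^2 .$$

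Since $1+2C_\beta\le C_\beta^2+3$, we conclude that

$$-\sum_{t=1}^T\langle\nabla_t,\Delta_t\rangle_{t-1}\le\frac{f_0-f_*}\eta+\gamma\Psi'+\frac{C_{\beta,\eta}}{2\sqrt\epsilon}\sum_{t=1}^T\|\Delta_t\|_{t-1}^2 .$$

Substitute $\Delta_t=-\gamma\mathbf u_t$ and divide by $\gamma$. $\square$

### C.2 Lemma for one round of local training

**Lemma C.2.** Suppose $\gamma L\le\frac12$, and let

$$B_t=4L^2\eta_l^2\Big(\tau^2\big(\alpha^2\|\nabla_t\|^2+\sigma_g^2\big)+\frac{\tau\sigma^2}n+\Gamma\Big).$$

Then $\mathbf u_t=\nabla_t+\mathbf e_t+\mathbf z_t$, where

$$\mathbb E_t\|\mathbf e_t\|^2\le B_t,\qquad \mathbb E_t\mathbf z_t=0,\qquad \mathbb E_t\|\mathbf z_t\|^2\le\frac{\sigma^2}{N\tau}+\frac{2q\Gamma}{K\tau^2}+2B_t .$$

*Proof.* **Expansion.** Fix $t$. Define $N\times d$ matrices by their $i$-th rows:

$$X_s^i=\mathbf x^i_{t,s}-\mathbf x_t,\qquad H^i=\nabla f_i(\mathbf x_t),\qquad \Xi_s^i=\mathbf g^i_{t,s}-\nabla f_i(\mathbf x^i_{t,s}),\qquad Y_s^i=\nabla f_i(\mathbf x^i_{t,s})-\nabla f_i(\mathbf x_t).$$

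Let $W$ and $J$ be block diagonal, with blocks $W_k$ and $\frac1n\mathbf 1\mathbf 1^\top$ respectively, and put $Q=W-J$. Then $J$ is an orthogonal projection, $QJ=JQ=0$, $\|Q\|_2\le\rho$ and $\|W\|_2\le1$. In particular, $W^j=J+Q^j$ for $j\ge1$.

Eq. 3.1 reads $X_{s+1}=W\big(X_s-\eta_l(H+\Xi_s+Y_s)\big)$ with $X_0=0$. Therefore, for $s\le\tau$,

$$-\frac{X_s}{\eta_l}=\underbrace{\sum_{r<s}J(H+\Xi_r)}_{U_s}+\underbrace{\sum_{r<s}Q^{s-r}(H+\Xi_r)}_{V_s}+\underbrace{\sum_{r<s}W^{s-r}Y_r}_{Z_s}.\tag{C.2}$$

We use the Hilbert norm $\|X\|_{\rm rms}=(\mathbb E_t\|X\|_F^2/N)^{1/2}$. Put $R=\max_{s\le\tau}\|X_s\|_{\rm rms}$, which is finite because $R\le\gamma G$.

The noise vectors $\Xi^i_r$ are centered, and they are uncorrelated for distinct pairs $(i,r)$. So all cross terms involving noise vanish in $\|U_s\|_{\rm rms}^2$ and $\|V_s\|_{\rm rms}^2$. Assumptions 5.3 and 5.4 give

$$\|J\Xi_r\|_{\rm rms}^2\le\frac{\sigma^2}n,\qquad \|JH\|_{\rm rms}^2\le\alpha^2\|\nabla_t\|^2+\sigma_g^2,\qquad \|(I-J)H\|_{\rm rms}^2\le\bar\sigma_L^2 .$$

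We also have $QH=Q(I-J)H$, and $\|Y_r\|_{\rm rms}\le LR$ by smoothness. Hence

$$\begin{aligned}
\|U_s\|_{\rm rms}^2&\le\tau^2\big(\alpha^2\|\nabla_t\|^2+\sigma_g^2\big)+\tau\sigma^2/n,\\
\|V_s\|_{\rm rms}^2&\le\Big(\sum_{j=1}^\tau\rho^j\Big)^2\bar\sigma_L^2+\sum_{j=1}^\tau\rho^{2j}\sigma^2\le\Gamma,\\
\|Z_s\|_{\rm rms}&\le\tau LR .
\end{aligned}\tag{C.3}$$

**Drift.** By Eqs. C.2 and C.3,

$$R\le\eta_l\max_{s\le\tau}\|U_s+V_s\|_{\rm rms}+\gamma LR .$$

The last term is at most $R/2$. Also $U_s$ and $V_s$ are orthogonal, because $JQ=0$. Rearranging and squaring gives $L^2R^2\le B_t$.

Let $\bar\Delta_t$ be the average of all $N$ rows of $X_\tau$. Multiplication by $W$ preserves the average row, so

$$-\bar\Delta_t/\gamma=\nabla_t+\mathbf e_t+\boldsymbol\zeta_t,\qquad \mathbf e_t=\frac1{N\tau}\sum_{r<\tau}\sum_{i=1}^NY^i_r,\qquad \boldsymbol\zeta_t=\frac1{N\tau}\sum_{r<\tau}\sum_{i=1}^N\Xi^i_r .$$

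Jensen's inequality gives $\mathbb E_t\|\mathbf e_t\|^2\le L^2R^2\le B_t$. The vector $\boldsymbol\zeta_t$ is centered, with $\mathbb E_t\|\boldsymbol\zeta_t\|^2\le\sigma^2/(N\tau)$.

**Sampling.** Set $\mathbf z_t=\boldsymbol\zeta_t-(\Delta_t-\bar\Delta_t)/\gamma$, so that $\mathbf u_t=\nabla_t+\mathbf e_t+\mathbf z_t$. The local iterates do not depend on the subsets $\mathcal S^k_t$. Given the past and all stochastic gradients of the round, $\Delta_t-\bar\Delta_t$ therefore has mean zero. In particular, it is uncorrelated with $\boldsymbol\zeta_t$, and $\mathbb E_t\mathbf z_t=0$.

If $m=n$, then $\Delta_t=\bar\Delta_t$ and we are done. Otherwise, for vectors $\mathbf y_1,\dots,\mathbf y_n$ with sum zero and a uniform $m$-element subset $\mathcal S$,

$$\mathbb E\Big\|\frac1m\sum_{i\in\mathcal S}\mathbf y_i\Big\|^2=\frac1{m^2}\Big(\frac mn-\frac{m(m-1)}{n(n-1)}\Big)\sum_{i=1}^n\|\mathbf y_i\|^2=\frac qn\sum_{i=1}^n\|\mathbf y_i\|^2 .$$

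Apply this in each cluster to the rows of $(I-J)X_\tau=-\eta_l\big(V_\tau+(I-J)Z_\tau\big)$. The $K$ subsets are independent, so Eq. C.3 gives

$$\frac{\mathbb E_t\|\Delta_t-\bar\Delta_t\|^2}{\gamma^2}=\frac q{K\gamma^2}\|(I-J)X_\tau\|_{\rm rms}^2\le\frac{2q}K\Big(\frac\Gamma{\tau^2}+L^2R^2\Big)\le\frac{2q\Gamma}{K\tau^2}+2B_t .$$

Adding $\mathbb E_t\|\boldsymbol\zeta_t\|^2$ completes the proof. $\square$

## D Recovering the Original Statements

This appendix compares statements. Nothing above depends on it.

### D.1 The original theorems

Theorem 5.8 of [1], with the normalization of its own derivation, asserts that

$$\min_{t\le T}\mathbb E\|\nabla f(\mathbf x_t)\|^2\le8C_0\Big\{\frac{f_0-f_*}{\eta\eta_l\tau T}+\frac\Psi T+\Phi_1+\Phi_2+\Phi_3+\Phi_4\Big\}.\tag{D.1}$$

Here, for numerical constants $C$ and $\widetilde C$,

$$\begin{aligned}
\Psi&=\Psi'+2C_\beta^2\eta\eta_l\tau LG^2d/\epsilon,\\
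\Phi_1&=\frac{CL^2\eta_l^2}{4\sqrt\epsilon}\Big[\tau^2\sigma_g^2+\tau\rho^2D\bar\sigma_L^2+\tau\sigma^2\Big(\frac1n+\rho^2\Big)\Big],\\
\Phi_2&=\Big(1+\frac{n-m}m\rho^2\Big)\Phi_2',\\
\Phi_3+\Phi_4&=\frac{\widetilde CC_{\beta,\eta}}\epsilon\,(q+\eta_l^2L^2)\,\eta_lD\rho^2\Big[\sigma_g^2+\bar\sigma_L^2+\sigma^2+\frac{D\sigma^2}{\tau^2n}\Big],
\end{aligned}$$

and $\Phi_3$ is the part proportional to $q$. The learning rate must satisfy

$$\eta_l\le\min\Big\{\frac\epsilon{4C_0C_{\beta,\eta}\max\{\tau-1,1\}},\ \frac{\epsilon^{1/4}}{2\alpha L\sqrt{\widetilde CC_0\tau(\tau+\rho^2D)}}\Big\}\tag{D.2}$$

and a third restriction that we do not need.

Theorem 5.6 of [1] is Eq. D.1 for $m=n$, with $\Phi_2=\Phi_2'/2$ and without $\Phi_3,\Phi_4$. Its condition is

$$\eta_l\le\min\Big\{\frac\epsilon{2\tau C_0C_{\beta,\eta}},\ \frac{\epsilon^{1/4}}{\alpha L\sqrt{CC_0\tau(\tau+\rho^2D)}}\Big\}.\tag{D.3}$$

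**Both statements follow from ours with $C=81$ and $\widetilde C=21$.** Since $C_0\ge\sqrt\epsilon$, $4\max\{\tau-1,1\}\ge2\tau$ and $2\sqrt{21}\ge9$, each of Eqs. D.2 and D.3 implies Eq. 5.1. Since $1\le D\le\tau$,

$$\Psi'\le\Psi,\qquad \Phi_1'\le\Phi_1,\qquad \Phi_2'\le2\Phi_2,\qquad \Phi_3'\le\frac D{K\tau}\Phi_3 .$$

Our prefactor is $4C_0$ in place of $8C_0$, so Eq. D.1 follows term by term.

### D.2 Differences from the printed statements

The main text of [1] differs from its appendices in the following places. In each case we have followed the appendices.

1. The main text calls $C_0$ a numerical constant. In Eqs. C.7 and C.20 of [1], it is the prefactor that we denote by $C_0$.
2. The printed Theorem 5.8 omits $\epsilon$ from the first entry of Eq. D.2 and from $\Phi_3,\Phi_4$. These factors appear in Eqs. D.3 and D.7 of [1], where $C_{\beta,\eta}$ is redefined to include $1/(2\epsilon)$.
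3. That theorem has $\tau-1$ in place of $\max\{\tau-1,1\}$. Eq. D.3 of [1] contains a further restriction, stronger than ours, that covers $\tau=1$.
4. The printed Theorem 5.6 omits $L$ from the second entry of Eq. D.3, although Eq. C.17 of [1] requires it.
5. Corollary 5.11 of [1] displays $\eta_l=\Theta(1/\sqrt{T\tau})$, while its proof takes $\eta_l=\Theta(1/(\tau\sqrt T))$.

One may instead let the unspecified constants absorb these factors. For $\tau\ge2$, the comparison above proves the printed Theorem 5.8 verbatim, provided its constant "$C_0$" is at least $\max\{C_0,\epsilon^{-1/2}\}$ and $\widetilde C\ge\max\{21,1/\epsilon\}$.

With absolute constants, the printed theorems are false. Take $d=1$, identical clients, exact gradients and $\rho=\beta_1=\beta_2=0$. Let $f'(x)=\max\{-1,\min\{Lx,1\}\}$ and $x_1=1/L$. Then $G=\alpha=1$, all variances vanish, and $f_0-f_*=1/(2L)$. Both printed bounds become

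$$\min_{t\le T}f'(x_t)^2\le\frac{4\sqrt\epsilon}{L\eta\eta_l\tau T}.\tag{D.4}$$

For Theorem 5.8, take $L=T=1$, so that the left side is $1$. If $\tau=1$, the printed conditions allow $\eta\to\infty$. If $\tau=2$, they allow $\eta\eta_l$ to stay bounded away from zero as $\epsilon\to0$. In both cases Eq. D.4 fails.

For Theorem 5.6, take $\tau=2$, $\epsilon=1$, $L=2/\eta_l$ and $\eta=1/L$. Then $C_{\beta,\eta}=5$, and the printed conditions hold for small $\eta_l$. The local iterates go from $1/L$ to $-1/L$ and back, so the server never moves. Eq. D.4 therefore fails for large $T$.
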